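# How Many Quantiles Does Quantile-Composited Screening Need? Matching Bounds for Additive Models with Categorical Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract:** The quantile-composited screening procedure of Chen and Lu cuts a continuous variable at $s$ quantile levels and averages the resulting Pearson chi-square statistics. The choice of $s$ was left open. We study it for a continuous response and predictors with a bounded number of categories, each of probability at least $\pi$. We ask how many levels are needed so that every predictor with screening index at least $\theta$ shows a fixed small fraction of $\theta$ at one of them. If the levels are fixed in advance, at least of order $\theta^{-1/2}$ are needed. If each predictor acts additively and is independent of the remaining terms, levels chosen from the marginal law of the response do much better: (1) for fixed $\pi$, two levels suffice, however small $\theta$ is; (2) as $\pi\to0$ with $\theta\le\pi^2$, order $\log(1/\pi)$ levels are sufficient, and are necessary even for an oracle; (3) in the same regime, with the signal measured by the mean-variance index, the exact order is $\log(1/\pi)/\log\log(1/\pi)$. No moment, smoothness or shape condition is placed on the continuous error. For fixed $\pi\ge\theta$, the sample version with two levels has the sure screening property when $n\theta/\log(pn)\to\infty$.

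**Keywords:** feature screening; quantile levels; additive model; rare variants; lower bound

**MSC:** 62H20; 62G30

## 1. Introduction

In a genome-wide association study, one quantitative trait is compared with a very large number of categorical markers. A common first step is to discard most markers by means of a cheap marginal statistic, as proposed by Fan and Lv [1]. For additive models, such screening has been carried out with splines [2] and with decision stumps [3]. Methods that avoid moment conditions include quantile-adaptive screening [4], the mean-variance index [5] and the fused Kolmogorov filter [6].

Chen and Lu [7] introduced quantile-composited screening (QCS). It cuts a continuous variable at its $\tau$-th quantile, computes Pearson's chi-square against a categorical variable, and averages over $\tau$. They state a sure screening theorem for a categorical response, and propose a version for a continuous trait with categorical markers. Their theorem concerns an integral over $\tau$, whereas the implementation uses $s=50$ equally spaced levels. They observe that $s$ matters little in a simulation, and name its selection as an open problem.

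The choice of quantiles in location problems goes back to Mosteller [8], and also arises in composite quantile regression [9,10]. That theory treats local shifts under a fixed smooth density $f$, where a level $\tau$ has efficiency proportional to $f(q_\tau)^2/\{\tau(1-\tau)\}$. Its guarantees are not uniform over the sharply peaked and multimodal laws that motivate QCS. Pensia et al. [11] obtain distribution-free guarantees for quantization, with at most a logarithmic loss, but their quantizer is built for a known pair of distributions. In screening, one set of levels must serve many unknown effects at once. We know of no earlier matching bounds for that problem.

This paper gives such bounds for additive effects. The main idea is to cut the response at the two ends of a shortest interval of prescribed probability. Such intervals are familiar from the shorth estimator [12]. An additive effect with a large index must shift the response by at least the length of this interval, and it then cannot be hidden at both ends. A rare category needs a larger shift to reach the same index, so different frequencies call for different intervals. A multiscale example shows that this cost cannot be avoided.

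Table 1 summarizes the results. The lower bounds apply to the single-level chi-square utilities, and hence to every weighted average of them, including QCS.

**Table 1.** Number of levels needed to retain a fixed small fraction of a signal $\theta$. The number of categories is bounded, $\pi$ is a lower bound on their probabilities, and $\alpha$ is the trimming constant of QCS. Except in the third row, each predictor acts additively and is independent of the remaining terms.

| Setting | Number of levels | Result |
|---|---|---|
| Equally spaced levels, $\alpha\le\theta$ | at least of order $\theta^{-1}$ | Theorem 1 |
| Any levels fixed in advance | at least of order $\theta^{-1/2}$ | Theorem 1 |
| Any levels, without additivity | at least of order $\theta^{-1/2}$ | Theorem 1 |
| Adapted levels, $\pi$ fixed | two suffice | Theorem 2 |
| Adapted levels, $\pi\to0$, $\theta\le\pi^2$ | exact order $\log(1/\pi)$ | Corollary 1 |
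| The same, for the mean-variance index | exact order $\log(1/\pi)/\log\log(1/\pi)$ | Theorem 5 |

Section 2 describes the choice of levels, its properties and two extensions. Section 3 presents the examples behind the lower bounds, and Section 4 concludes. The proofs are in Appendix A.

## 2. An Adaptive Choice of Quantile Levels

Let $Y$ have a continuous distribution function $F$, and let $X_1,\dots,X_p$ be categorical. For a given predictor $X_j$, write $\pi_k=P(X_j=k)$ and $G_k(t)=P(Y\le t\mid X_j=k)$. At the level $\tau=F(t)$, define

$$D_j(\tau)=\sum_k\pi_k\{G_k(t)-\tau\}^2,\qquad Q_j(\tau)=\frac{D_j(\tau)}{\tau(1-\tau)}. \tag{1}$$

Then $Q_j(\tau)$ is the Pearson utility of $X_j$ and $I(Y>t)$ used in [7, Section 2.2]. For a trimming constant $0\le\alpha\le1/4$, the QCS index is

$$Q_j=\int_\alpha^{1-\alpha}Q_j^2(\tau)\,d\tau\Big/\int_\alpha^{1-\alpha}Q_j(\tau)\,d\tau, \tag{2}$$

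with $0/0=0$ throughout. The signal condition of [7] is $Q_j\ge\theta$ for every active predictor, with $\theta$ of order $n^{-\eta}$.

A weighted average of the utilities over a finite set $\mathcal T$ of levels is at most $\max_{\tau\in\mathcal T}Q_j(\tau)$. We therefore look for a small $\mathcal T$, shared by all predictors, on which this maximum is comparable to $\theta$. We use two conditions.

**(C1)** $X_j$ has at most $K$ categories, each of probability at least $\pi$.

**(C2)** $Y=f_j(X_j)+T_j$, where $T_j$ is independent of $X_j$.

Condition (C2) holds for every $j$ in the model $Y=\sum_jf_j(X_j)+\varepsilon$ with independent predictors and error. The following inequality drives the construction.

**Lemma 1.** *Assume (C2). If $0\le t_2-t_1\le f_j(l)-f_j(k)$ for two categories $k,l$, and $\tau_i=F(t_i)$, then*

$$\tau_2-\tau_1\le\sqrt{D_j(\tau_1)/\pi_k}+\sqrt{D_j(\tau_2)/\pi_l}.$$

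To choose the levels, fix an integer $r\ge1$ and put

$$\theta_0=\frac{\theta}{4K^3},\qquad h_i^2=\theta_0\pi^{-i/r}\quad(0\le i<r),\qquad \kappa_r=\frac{\pi^{1/r}}{96K^4},$$

$$v(u)=\max\{u(1-u),\ \alpha(1-\alpha),\ \pi\theta/4\}.$$

Let $H$ be either $F$ or the empirical distribution function $\widehat F$. The *levels* of an interval $[t_1,t_2]$ are $u_1=H(t_1-)$ and $u_2=H(t_2)$. For each $i$ and each $e\in\{1,2\}$, take a shortest interval satisfying

$$u_2-u_1\ge\max\{h_i\sqrt{v(u_e)},\ \theta_0\}, \tag{3}$$

if there is one. When $r=1$, keep only the shorter of the two intervals. Let $\mathcal T_r(H)$ be the set of levels of the chosen intervals. Then

$$|\mathcal T_1(H)|\le2,\qquad|\mathcal T_r(H)|\le4r.$$

Given an i.i.d. sample of size $n$, let $\widehat D_j(i/n)$ be the plug-in version of $D_j$ for the cut that separates the $i$ smallest responses from the rest. The selected set is

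$$\widehat{\mathcal A}=\Big\{j:\ \max_{\tau\in\mathcal T_r(\widehat F)}\widehat D_j(\tau)/v(\tau)\ge\kappa_r\theta/4\Big\}. \tag{4}$$

**Remark 1.**

1. If some interval satisfies (3), a shortest one exists. For $F$ this follows from continuity and compactness. For $\widehat F$, the endpoints may be taken to be observations.
2. After the responses are sorted, $\mathcal T_r(\widehat F)$ is found in $O(nr)$ operations. This is done once, without looking at the predictors.
3. Except at extreme levels, $\widehat D_j(\tau)/v(\tau)$ is exactly the sample Pearson utility of [7].
4. The rule uses lengths. Unlike QCS, it is not invariant under monotone transformations of $Y$.

### 2.1. Theoretical Properties

We first show that the number of levels is polynomial in $1/\theta$ if either adaptation or additivity is dropped.

**Theorem 1.** *(a) For every set $\mathcal T$ of at most $s$ levels, there is a model satisfying (C2), with one fair binary predictor, such that*

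$$Q_1(\tau)=0\ \text{ for all }\tau\in\mathcal T,\qquad Q_1\ge\frac1{9(s+1)^2}.$$

*For $\mathcal T=\{i/s\}$ with $s\ge4$ and $\alpha\le1/s$, the model can be chosen with $Q_1\ge1/(36s)$.*

*(b) There is a non-additive model with $s+1$ independent fair binary predictors, all with $Q_j\ge1/\{9(s+1)^2\}$, such that on every set of $s$ levels some $Q_j(\cdot)$ vanishes identically.*

Under additivity, adapted levels remove the dependence on $\theta$.

**Theorem 2.** *(a) Every predictor satisfying (C1), (C2) and $Q_j\ge\theta$ has*

$$\max_{\tau\in\mathcal T_r(F)}Q_j(\tau)\ge\kappa_r\theta.$$

*(b) Let $\alpha>0$ and $s\ge1$. There is a set $\mathcal T$ of at most $s+1$ levels, depending on the model only through $F$, such that every such predictor has*

$$\max_{\tau\in\mathcal T}Q_j(\tau)\ge\frac{\alpha}{512K^5}\,\pi^{1/s}\theta.$$

By part (a), two levels retain the fraction $\pi/(96K^4)$, and $4\lceil\log_2(1/\pi)\rceil$ levels retain the fraction $1/(192K^4)$. The next theorem shows how far this can be improved. The model is fixed before the levels are chosen, so the bound also holds for an oracle that knows the model.

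**Theorem 3.** *There are absolute constants $c,C>0$ with the following property. Let $s\ge1$, $\pi\le2^{-s-2}$ and $0<\theta\le c\pi$. There is an additive model with $s+1$ independent binary predictors, each satisfying (C1), (C2) and $Q_j\ge\theta$, in which every set $\mathcal T$ of at most $s$ levels has*

$$\min_j\max_{\tau\in\mathcal T}Q_j(\tau)\le C\pi^{1/s}\theta.$$

For fixed $K$ and fixed $\alpha>0$, Theorem 2(b) attains this bound up to a constant with one additional level. For any $\alpha$, the two theorems determine the order of the required number of levels.

**Corollary 1.** *Fix $K\ge2$ and $0<\kappa\le1/(192K^4)$. Let $s^*$ be the least $s$ such that every model satisfying (C1) and (C2) for all $j$ admits a set $\mathcal T$ of $s$ levels with $\max_{\tau\in\mathcal T}Q_j(\tau)\ge\kappa\theta$ whenever $Q_j\ge\theta$. As $\pi\to0$, uniformly in $0<\theta\le\pi^2$ and $0\le\alpha\le1/4$,*

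$$s^*\asymp\log(1/\pi).$$

We now turn to the sample procedure (4), in which the levels are estimated from the same data.

**Theorem 4.** *Sure screening property: suppose that all $p$ predictors satisfy (C1) and that $0<\theta\le\pi$. Put $\rho=\max(\alpha,\pi)$. For an absolute constant $c>0$, with probability at least*

$$1-6pKn\exp(-cn\kappa_r\theta\rho/K),$$

*the set $\widehat{\mathcal A}$ contains every predictor satisfying (C2) and $Q_j\ge\theta$, and contains no predictor that is independent of $Y$.*

Suppose that $K$ and $\pi$ are fixed and $\theta\asymp n^{-\eta}$ with $0<\eta<1$. Two levels then allow $\log p=o(n^{1-\eta})$. For comparison, the model-free range stated in [7] for the full integral is $\log p=o(n^{1-2\eta})$. If $K$ and $\alpha>0$ are fixed, the choice $r=\lceil\log_2(1/\pi)\rceil$ allows $\log p=o(n^{1-\eta})$ uniformly in $\pi\ge\theta$.

### 2.2. Extensions

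**Extension to the mean-variance index.** Let $V_j=\int_0^1D_j(\tau)\,d\tau$. This is the index of [5] with the roles of response and predictor exchanged, and $6V_j$ is the Cramér–von Mises index of [13]. When $\alpha=0$, we have $Q_j\ge\int_0^1Q_j(\tau)d\tau\ge4V_j$, so $V_j\ge\theta$ is a stronger signal condition. It reduces the number of levels by a factor of order $\log\log(1/\pi)$.

**Theorem 5.** *Write $\ell=\log(1/\pi)$.*

*(a) If $\ell\ge4$, there is a set $\mathcal T$ of at most $C_K\ell/\log\ell$ levels, depending on the model only through $F$, such that every predictor satisfying (C1), (C2) and $V_j\ge\theta$ has $\max_{\tau\in\mathcal T}Q_j(\tau)\ge\theta/(48K^4)$.*

*(b) If $\pi\le2^{-s-2}$ and $\theta\le c\pi/s^3$, Theorem 3 holds with $V_j\ge\theta$ in place of $Q_j\ge\theta$ and with the bound $Cs\pi^{1/s}\theta$.*

*Consequently, Corollary 1 with $V_j$ in place of $Q_j$ holds with $s^*\asymp\ell/\log\ell$.*

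**Extension to multi-class data.** In the main setting of [7], the response is a class label and the predictors are continuous. Suppose that each predictor equals a class-specific location plus an error independent of the label. Theorems 1(a), 2 and 4 then hold with the roles exchanged and with the same proofs, each predictor supplying its own levels. Theorem 3 concerns shared levels, and is not claimed for this setting.

## 3. Examples

The three constructions below give the lower bounds. They are analyzed in Appendix A; no simulation is used. Throughout, $0<\zeta\le1/4$ is a small parameter.

**Example 1 (a blind spot of a fixed grid).** Let $(a,b)$ be an interval containing no point of $\mathcal T$. The points of $\mathcal T\cup\{a,b\}$ divide $(0,1)$ into cells. Let $\varepsilon$ be a mixture of uniform laws, one for each cell, with weight equal to the length of the cell. The supports are placed in the order of the cells and are separated by gaps of length $2$. The support for $(a,b)$ has length $1$, and the others have length $1/\zeta$. Put $Y=X_1+\varepsilon$, where $X_1$ is an independent Bernoulli$(1/2)$ variable.

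**Example 2 (a non-additive model).** Let $Y$ be uniform on $(0,1)$, and divide $(1/4,3/4)$ into equal open intervals $W_1,\dots,W_{s+1}$. If $Y\in W_j$, let $X_j$ indicate whether $Y$ lies in the upper half of $W_j$. Otherwise, let $X_j$ be an independent fair coin.

**Example 3 (one scale for each frequency).** Let $B=(4\pi)^{-1/s}\ge2$ and $\theta_1>0$. For $1\le j\le s+1$, put

$$\omega_j=\pi B^{j-1},\qquad m_j=\sqrt{\theta_1/\omega_j}.$$

Let $X_j\sim\text{Bernoulli}(\omega_j)$ and $\varepsilon$ be mutually independent, and set

$$Y=\sum_{j=1}^{s+1}\zeta^jX_j+\varepsilon.$$

The law of $\varepsilon$ has $n_l\ge1$ *peaks of type $l$* for each $1\le l\le s+1$. Such a peak has mass $m_l$ and is uniform on $[2i,2i+\zeta^l]$, with a different integer $i$ for each peak. We call $[2i,2i+1]$ its *slot*. The total masses $M_l=n_lm_l$ are required to satisfy

$$\sum_lM_l\le1/2,\qquad M_l\le2M_j\ \text{ for }l>j. \tag{5}$$

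The remaining mass is divided equally between two uniform laws on intervals of length $1/\zeta$. These lie on either side of all the slots, at distance $2$ from them.

The predictor $X_j$ is most visible in slots of type $j$. Its shift is negligible relative to the wider peaks, and the narrower peaks carry less mass.

## 4. Conclusions

For additive effects of independent categorical predictors, the number of quantile levels needed is governed by the rarest category and not by the weakest signal. With a bounded number of categories, two adapted levels suffice when all categories are common. For rare categories and weak signals, order $\log(1/\pi)$ levels are necessary and sufficient.

Several questions remain. We do not know whether one adapted level suffices for fixed $\pi$, and the dependence on $K$ has not been optimized. The upper bounds do not cover dependent active predictors, or sliced predictors whose effect varies within a slice. Theorems 3 and 5(b) do not bound tests based on the joint table formed by all the cuts.

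## Appendix A. Proof of Main Results

We drop the index $j$ where possible. Write $D[t]=D(F(t))$, and write $F(I)$ and $G_k(I)$ for the masses of an interval $I$. Let $*$ denote a most probable category, so that $\pi_*\ge1/K$. Put

$$\beta_k=|f(k)-f(*)|,\qquad\mu_k(t)=|G_k(t)-G_*(t)|.$$

Let $I_k(t)$ be $[t,t+\beta_k]$ if $f(k)<f(*)$, and $[t-\beta_k,t]$ otherwise. Under (C2), each $G_k$ is a translate of $G_*$, so

$$\mu_k(t)=G_*(I_k(t))\le KF(I_k(t)). \tag{A1}$$

Since $D[t]=\min_y\sum_k\pi_k(G_k(t)-y)^2=\sum_{k<l}\pi_k\pi_l(G_k(t)-G_l(t))^2$, we also have

$$K^{-1}\max_k\pi_k\mu_k(t)^2\le D[t]\le\sum_k\pi_k\mu_k(t)^2. \tag{A2}$$

Finally, consider a Bernoulli$(\omega)$ predictor with $\delta=G_0(t)-G_1(t)\ge0$, and let $\tau=F(t)$. Because $(1-\omega)\delta\le\tau$ and $\omega\delta\le1-\tau$,

$$D(\tau)=\omega(1-\omega)\delta^2\le\delta\min(\tau,1-\tau),\qquad Q(\tau)\le2\delta. \tag{A3}$$

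**Proof of Lemma 1.** We have $G_l(t_2)=P(T\le t_2-f(l))\le P(T\le t_1-f(k))=G_k(t_1)$. Hence

$$\tau_2-\tau_1\le\{G_k(t_1)-\tau_1\}+\{\tau_2-G_l(t_2)\},$$

and (1) bounds each term. □

**Proof of Theorem 1.** Suppose that $D(\tau)=\min(\tau-a,b-\tau)^2$ on $(a,b)$. Then $\int_a^bD^2/\int_a^bD=\frac3{20}(b-a)^2$, so

$$\frac{\int_a^bQ^2}{\int_a^bQ}\ge\frac3{20}(b-a)^2\,\frac{\min_{[a,b]}\tau(1-\tau)}{\max_{[a,b]}\tau^2(1-\tau)^2}. \tag{A4}$$

If $(a,b)$ is one of the intervals $W_j$, the right side is at least $9/\{80(s+1)^2\}>1/\{9(s+1)^2\}$. If $(a,b)=(1/s,2/s)$ with $s\ge4$, it is at least $9/(320s)>1/(36s)$.

(a) Use Example 1 with a $W_j$ that misses $\mathcal T$, or with $(1/s,2/s)$ for the equally spaced grid. Each level of $\mathcal T$ in $(0,1)$ is attained at a threshold where $\delta=P(t-1<\varepsilon\le t)=0$. Direct calculation gives $D(\tau)=\min(\tau-a,b-\tau)^2$ on $(a,b)$. Elsewhere $\delta\le\zeta$, so $Q(\tau)\le2\zeta$ by (A3). As $\zeta\to0$, the index therefore tends to the left side of (A4).

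(b) In Example 2, condition on which $W_j$, if any, contains $Y$. The predictors are then independent fair coins, so they are also independent fair coins unconditionally. The function $D_j$ has the above form on $W_j$ and vanishes elsewhere. Any $s$ levels miss some $W_j$. □

Theorems 2(a), 4 and 5(a) share the next lemma. In it, $v$ may be any positive 1-Lipschitz function with $v(u)\ge u(1-u)$. We call $H$ *close to $F$* if, for all $t$, both $H(t)$ and $H(t-)$ are within $\epsilon\sqrt{v(F(t))}$ of $F(t)$, where

$$\epsilon=\tfrac1{100}\sqrt{\min\{\theta_0,\min v\}}.$$

**Lemma A1.** *Assume (C2) with at most $K$ categories, and let $H\in\{F,\widehat F\}$ be close to $F$. Suppose that a category $k$ with $\pi_k\ge\pi$ satisfies*

$$\pi_k\mu_k(t)^2\ge\theta v(F(t))/K \tag{A5}$$

*for some $t$. Then an endpoint $t'$ of one of the intervals defining $\mathcal T_r(H)$ satisfies $D[t']\ge\kappa_r\theta\,v(F(t'))$.*

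**Proof.** *Step 1: comparison of $H$ and $F$.* Let $[t_1,t_2]$ have masses $m$ under $F$ and $\tilde m$ under $H$. Put $v_e=v(F(t_e))$ and $z=\max\{h_i\sqrt{v_e},\theta_0\}$. Since $|v_1-v_2|\le m$ and $h_i^2\ge\theta_0$,

$$|m-\tilde m|\le\epsilon(2\sqrt{v_e}+\sqrt m)\le(z+m)/40.$$

Moreover, $|v(u_e)-v_e|\le v_e/100$. Thus $m\ge2z$ implies (3), and (3) implies $m\ge z/2$.

*Step 2: a short interval.* We treat $f(k)<f(*)$; the other case is the mirror image, with $e=2$. Write $\mu=\mu_k(t)$ and $\tau=F(t)$. Then $\pi_k\mu\le\pi_kG_k(t)\le\tau$ and $\pi_k\mu\le\pi_*\{1-G_*(t)\}\le1-\tau$. Hence $\pi_k\mu\le2v(\tau)$, and (A5) gives $\mu\ge\theta/(2K)$. By (A1) and (A5),

$$F([t,t+\beta_k])\ge2\max\{\sqrt{\theta_0v(\tau)/\pi_k},\ \theta_0\}.$$

Take the largest $i<r$ with $h_i^2\le\theta_0/\pi_k$. Then $\pi_kh_i^2\ge\pi^{1/r}\theta_0$. By Step 1, $[t,t+\beta_k]$ satisfies (3) for this $i$ and $e=1$. The corresponding shortest interval $[t_1,t_2]$ therefore has length at most $\beta_k$. With $m$ its $F$-mass and $R_e=D[t_e]/v_e$, Lemma 1 gives

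$$m\le\sqrt{v_1R_1/\pi_k}+\sqrt{v_2R_2/\pi_*}. \tag{A6}$$

*Step 3: the endpoints.* By Step 1, $m\ge\frac12\max\{h_i\sqrt{v_1},\theta_0\}$. It follows that

$$\max(v_1,v_2)\le v_1+m\le6m^2/\theta_0. \tag{A7}$$

If the first term in (A6) is at least $m/2$, then $R_1\ge\pi_kh_i^2/16\ge\kappa_r\theta$. Otherwise, $R_2\ge\theta_0/(24K)\ge\kappa_r\theta$. This proves the lemma for $r\ge2$.

For $r=1$, the retained interval also has length at most $\beta_k$, so (A6) holds for it. The bound $\max(v_1,v_2)\le6m^2/\theta_0$ holds as in (A7), whichever value of $e$ defined the interval. Since $\pi_*\ge\pi_k\ge\pi$, we obtain $\max(R_1,R_2)\ge\pi\theta_0/24\ge\kappa_1\theta$. □

**Proof of Theorem 2.** Since (2) is a weighted average, some $\tau=F(t)\in[\alpha,1-\alpha]$ has $Q(\tau)\ge\theta$.

(a) We have $D(\tau)\le\sum_k\pi_kG_k(t)^2\le\tau^2/\pi$, and likewise $D(\tau)\le(1-\tau)^2/\pi$. Hence $\theta\le4\tau(1-\tau)/\pi$, so $v(\tau)=\tau(1-\tau)$. By (A2), some category satisfies (A5). Apply Lemma A1 with $H=F$, and note that $Q\ge D/v$.

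(b) Put $y_0^2=\alpha\theta/(8K^3)$ and $y_i=y_0\pi^{-i/(2s)}$. Let $J_0$ be a shortest interval of mass at least $y_0$. For $1\le i<s$, let $J_i$ be a shortest interval of mass at least $2y_i$, if one exists, and let $z_i$ bisect its mass. We use the levels of the two endpoints of $J_0$ and of the points $z_i$.

Since $D(\tau)\ge\alpha\theta/2$, (A1) and (A2) give a category $k$ with $F(I_k(t))\ge2y_0/\sqrt{\pi_k}$. Take the largest $i<s$ with $y_i^2\le y_0^2/\pi_k$. Then $\pi_ky_i^2\ge\pi^{1/s}y_0^2$, and both $J_0$ and $J_i$ have length at most $\beta_k$.

Call a category $l$ *far* if $\beta_l\ge|J_0|$. In particular, $k$ is far. For any far $l$, Lemma 1 gives $D\ge\pi_ly_0^2/4$ at an endpoint of $J_0$. Since $Q\ge4D$, the claim follows if some far category has $\pi_l\ge\pi^{1/s}/(64K^2)$.

Suppose that none does. The far categories then have total probability at most $1/(8K)$. Also $y_i>8Ky_0$, so $i\ge1$. By (A1) and the minimality of $J_0$, every category that is not far satisfies $|G_l-G_*|\le Ky_0$ everywhere. By the minimality of $J_i$, an interval of length at most $|J_i|$ has $F$-mass at most $2y_i$. It thus has $G_*$-mass at most $2Ky_i$, and by translation the same bound holds for every $G_l$.

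Let $I$ be either of the two parts into which $z_i$ divides $J_i$. Then

$$y_i=\sum_l\pi_lG_l(I)\le G_*(I)+2Ky_0+y_i/4,$$

so $G_*(I)\ge y_i/2$. The interval $I_k(z_i)$ contains one of these parts. By (A1) and (A2),

$$D[z_i]\ge\pi_ky_i^2/(4K)\ge\pi^{1/s}y_0^2/(4K),$$

which implies the claim. □

**Proof of Theorem 3.** Consider Example 3. We have $\omega_j\le1/4$, $\sum_j\omega_j\le1/2$ and $\sum_j\zeta^j\le1/3$. Whatever the values of the predictors, $Y$ lies in a slot exactly when $\varepsilon$ lies in the corresponding peak. The slots of type $l$ thus have total $F$-mass $M_l$. On every slot $F\in[1/4,3/4]$, so $4D_j\le Q_j\le\frac{16}3D_j$ there.

Let $\delta_j(t)=P(T_j\le t<T_j+\zeta^j)$. Conditioning on the other predictors gives $\delta_j(t)\le m_l\min(1,\zeta^{j-l})$ on a slot of type $l$, and $\delta_j(t)\le\zeta$ off the slots. Since $\omega_jm_l^2=\theta_1B^{j-l}$, (A3) yields

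$$Q_j(F(t))\le\begin{cases}\frac{16}3\theta_1B^{j-l},&t\text{ in a slot of type }l\ge j,\\[2pt]2\zeta,&\text{otherwise}.\end{cases} \tag{A8}$$

With probability at least $1/2$, all predictors are zero. Therefore $\delta_j\ge m_j/4$ on the upper half of each peak of type $j$, and these upper halves have total $F$-mass at least $M_j/4$. By (A3),

$$D_j\ge3\theta_1/64\quad\text{on a subset of }[1/4,3/4]\text{ of measure at least }M_j/4. \tag{A9}$$

Choose $\zeta$ so small that $2\zeta\le\theta_1\min(1/B,\min_lM_l)$. By (5), (A8) and $B\ge2$, the denominator of (2) is at most $17\theta_1M_j$. By (A9), the numerator is at least $9\theta_1^2M_j/1024$. Hence $Q_j\ge\theta_1/2000$ for every $j$.

Given $s$ levels, choose one threshold for each. These thresholds miss all slots of some type $j$, and (A8) gives

$$\max_{\tau\in\mathcal T}Q_j(\tau)\le\frac{16\theta_1}{3B}\le22\,\pi^{1/s}\theta_1. \tag{A10}$$

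Now take $\theta_1=2000\theta$ and $n_l=1$ for all $l$. The masses $m_l$ decrease geometrically with ratio at most $2^{-1/2}$, so (5) holds when $\theta_1\le\pi/49$. □

**Proof of Corollary 1.** Theorem 2(a) gives $s^*\le4\lceil\log_2(1/\pi)\rceil$. For small $\pi$, either $s^*>\log_2(1/\pi)-2$, or Theorem 3 applies and gives $\kappa\le C\pi^{1/s^*}$. In both cases $s^*$ is at least a constant multiple of $\log(1/\pi)$. □

**Proof of Theorem 4.** Let $x=cn\kappa_r\theta\rho/K$. We may assume $x\ge1$, since the claim is otherwise trivial. Below, $C$ denotes absolute constants that do not depend on $c$.

For a sample of size $m$ from a continuous distribution function $G$, apply Bernstein's inequality at the levels $i/m$ and use monotonicity between them. With probability at least $1-2me^{-x}$, this gives

$$|\widehat G-G|\le C\{\sqrt{G(1-G)x/m}+x/m\} \tag{A11}$$

at all points and all left limits.

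Apply (A11) to $\widehat F$ and, conditionally on the observed values of $X_j$, to each $\widehat G_k$. Since $x\le cn\pi$, Chernoff's bound also gives $\hat\pi_k/\pi_k\in[1/2,2]$, except with probability $2e^{-x}$. All these events hold together with probability at least $1-6pKne^{-x}$, and we work on their intersection.

We have $\min v\ge\theta\rho/4$ and $\kappa_r\theta\le\theta_0$. Thus $x/n\le4c\min\{\theta_0,\min v\}$, and $\widehat F$ is close to $F$ if $c$ is small.

Fix $t$ and write $v=v(F(t))$. Then $G_k(1-G_k)\le\min(1,2v/\pi)\le2v/\rho$. Also $\theta\rho^2/\pi\le4v$: this is the definition of $v$ if $\rho=\pi$, and follows from $\theta\le\pi$ if $\rho=\alpha$. Hence $x/(n\pi)\le4v/\rho$, and (A11) gives

$$\sum_k\pi_k(\widehat G_k-G_k)^2\le\frac{CKvx}{n\rho}\le\frac{\kappa_r\theta v}{100}$$

for small $c$.

By the triangle inequality, the square root of $\min_y\sum_k\pi_k(\widehat G_k-y)^2$ is within $\frac1{10}\sqrt{\kappa_r\theta v}$ of $\sqrt{D[t]}$. Replacing $\pi_k$ by $\hat\pi_k$ turns this minimum into $\widehat D$ and changes it by a factor of at most $2$. Replacing $v(F)$ by $v(\widehat F)$ changes $v$ by at most one percent. The same statements hold at left limits.

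For a predictor independent of $Y$, we have $D=0$, so the maximum in (4) is at most $0.021\kappa_r\theta$. For a predictor satisfying (C2) and $Q_j\ge\theta$, (A5) holds by the proof of Theorem 2(a). At the endpoint supplied by Lemma A1, the statistic in (4) is then at least $0.4\kappa_r\theta$. □

**Proof of Theorem 5.** (a) Put $N=\sqrt\ell$, $\pi_0=1/(512K^2N)$ and $q=1/(2K^2N)$. We take the union of three sets of levels.

- The first is $\mathcal T_r(F)$, built with $v\equiv1$, signal $N\theta$, frequency bound $\pi$ and $r=\lceil\ell/\log N\rceil$.
- The second is $\mathcal T_r(F)$, built with $v\equiv1$, signal $\theta$, frequency bound $\pi_0$ and $r=\lceil\log_2(1/\pi_0)\rceil$.
- The third consists of the levels of points meeting each of the sets $E_y^\pm$ defined next.

For $y=2^i\sqrt{\theta/(8K)}$ with $0\le i\le\frac12\log_2(1/\pi)$, define

$$b_y^\pm(t)=\inf\{b\ge0:\ |F(t\pm b)-F(t)|\ge y\},$$

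with $\inf\emptyset=\infty$. Let $E_y^\pm$ be the set on which $b_y^\pm$ is at most the lower $q$-quantile of $b_y^\pm(Y)$. There are $O(\ell)$ such sets, each of $F$-mass at least $q$. By the standard union bound argument for hitting sets, $O(q^{-1}\log\ell)$ independent draws from $F$ meet all of them with positive probability. Fix such a draw. The three sets together have $O_K(\ell/\log\ell)$ levels.

Since $Q\ge4D$, it suffices to find a chosen level with $D\ge\theta/(192K^4)$. If $\max D\ge N\theta$, then (A2) and Lemma A1 provide one in the first set, because $\pi^{1/r}\ge1/N$ there.

Suppose now that $\max D<N\theta$. By (A2), some $k$ has $\int\pi_k\mu_k^2\,dF\ge\theta/K$. If $\pi_k\ge\pi_0$, Lemma A1 provides the required level in the second set.

It remains to treat $\pi_k<\pi_0$. Put $\bar\mu=\sqrt{\theta/(2K\pi_k)}$. By (A2), $\pi_k\mu_k^2\le KN\theta$ everywhere. Hence $E=\{t:\mu_k(t)\ge\bar\mu\}$ has $F$-mass at least $q$. Moreover, $|G_*-F|\le\sqrt{KN\theta}\le\bar\mu/16$ everywhere, so (A1) gives

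$$|\mu_k(t)-F(I_k(t))|\le\bar\mu/8\quad\text{for all }t. \tag{A12}$$

Choose $y$ from the above list with $\bar\mu/4<y\le\bar\mu/2$, and choose the sign that matches the direction of $I_k$. By (A12), $b_y^\pm\le\beta_k$ on $E$. The lower $q$-quantile of $b_y^\pm(Y)$ is therefore at most $\beta_k$.

Thus the chosen point $t\in E_y^\pm$ has $F(I_k(t))\ge y$, and (A12) gives $\mu_k(t)\ge\bar\mu/8$. By (A2), $D[t]\ge\theta/(128K^2)$, as required.

(b) In Example 3, take $\theta_1=342(s+1)\theta$ and $n_l=\lfloor1/\{2(s+1)m_l\}\rfloor$. If $\theta\le c\pi/s^3$ with $c$ small, then every $n_l\ge1$, and

$$\frac1{4(s+1)}\le M_l\le\frac1{2(s+1)}.$$

So (5) holds. By (A9), $V_j\ge3\theta_1M_j/256\ge\theta$, and (A10) gives the stated bound.

For the final assertion, part (a) gives the upper bound on $s^*$. For small $\pi$ and $\theta\le\pi^2$, part (b) then applies with $s=s^*$ and gives $s^*\log(Cs^*/\kappa)\ge\ell$. Hence $s^*$ is at least a constant multiple of $\ell/\log\ell$. □
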